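\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{d_{\mathrm{KL}}}
\newcommand{\pr}[1]{\textnormal{\textsc{#1}}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{6.2in}#1\end{minipage}}\end{center}}

\newtheorem{question}{Question}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{conjecture}{Conjecture}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Universal Lower Bounds for Submatrix Detection \\ by Sorting Noise}
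\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Submatrix detection asks whether an $n\times n$ matrix of samples from $\mQ$ hides a $k\times k$ principal submatrix of samples from $\mP$. Brennan, Bresler and Huleihel showed that the planted clique conjecture determines the computational barrier of this problem for a wide class of pairs $(\mP,\mQ)$. Their reduction combines graph cloning, a procedure for planting diagonals and multivariate rejection kernels.

We replace all three by one operation, analyzed in one short lemma. Our reduction draws $n^2$ samples from $\mQ$ and uses the input graph only to decide where to put them. It produces the null distribution exactly, reaches the given $n$ and $k$ without rounding, and needs a weaker large deviation bound when $k=o(\sqrt n)$. We assume the planted clique conjecture in the form used by the original proof. This form is stronger than the one printed with the original theorem, and we show that it is necessary for that theorem's conclusion.
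\end{abstract}

\section{Introduction}

In submatrix detection, one observes an $n\times n$ matrix and must decide whether it consists of independent noise from $\mQ$, or whether some $k\times k$ principal submatrix was drawn from $\mP$ instead. Gaussian pairs $(\mP,\mQ)$ give biclustering and Bernoulli pairs give planted dense subgraph. Reductions from planted clique to these two problems were found in \cite{MW15,HWX15,BBH18}. Brennan, Bresler and Huleihel \cite{BBH19} then proved a single lower bound for all pairs whose log-likelihood ratio has a light enough upper tail.

Their reduction has three parts. It clones the graph, to fill the two triangles of a matrix independently. It manufactures a diagonal, which is analyzed through $\chi^2$ bounds, negative association and comparisons of binomial laws. Finally it expands each bit into a block of entries by a truncated rejection sampler. We know of no simpler proof in the later literature. Cloning and diagonal planting are reused in \cite{BB19,BB20}, and rejection kernels are extended to continuous families in \cite{LBP24}. Universality has also been studied through low-degree polynomials \cite{CPR26}, an approach that does not give a reduction. This suggests a question.

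\begin{question}
Can one mechanism change the measure, break the symmetry of the adjacency matrix and supply the diagonal?
\end{question}

We show that sorting a sample of pure noise does all three. The resulting proof of the main theorem of \cite{BBH19} uses Bayes' rule and textbook inequalities.

\subsection{Contributions to Reduction Techniques}

Cut the matrix into \emph{cells}, one for each vertex and one for each pair of vertices of a graph. Draw the contents of all cells from $\mQ$, and mark each draw with probability proportional to its likelihood ratio, capped at one. A marked draw then looks like a draw from $\mP$. The proof rests on two ideas.
\begin{itemize}
\item \textbf{Sorting Noise.} Hand out the draws so that edges, and vertices of the input graph, have first claim on the marked ones. Nothing is discarded, so under the null hypothesis we have only shuffled independent samples. Planting a clique amounts to conditioning this shuffle on an event, and Bayes' rule gives the resulting density as a ratio of two binomial coefficients. The same calculation serves for vertices and for edges.
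\item \textbf{Choosing the Cells.} The cell of a pair contains a block together with its mirror image, so no cloning is needed. The cell of a vertex contains a diagonal block together with a border, which absorbs the remainder of $k$ modulo the block size.
\end{itemize}

Several ingredients are borrowed. Blowing vertices up into randomly placed blocks comes from \cite{HWX15,BBH18,BBH19}. Making room for the diagonal by embedding the graph in one that is a constant factor larger is due to \cite{BBH19}. Our marking probability is von Neumann's acceptance probability \cite{vN51}, and the bound on the likelihood ratio that makes it useful also drives \cite{MW15,HWX15} and rejection kernels. Choosing from a fixed pool of samples is reminiscent of importance resampling \cite{Rub88}. For $k>n^{2/3}$, where no reduction is needed, we use the standard second moment method, as in \cite{ABDL10} and Section 8 of \cite{BBH19}.

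\subsection{Outline of the Paper}

Section \ref{sec:defs} defines the problem and Section \ref{sec:results} states the theorem. Section \ref{sec:sort} proves the sorting lemma, Section \ref{sec:red} applies it twice to obtain the reduction, and Section \ref{sec:barriers} chooses the block size. Section \ref{sec:open} lists two questions.

\subsection{Notation}

We write $\mL(X)$ for the law of $X$, $[n]=\{1,\dots,n\}$, $x\vee y=\max\{x,y\}$ and $x_+=x\vee0$. The set of unordered pairs in $K$ is $\binom K2$. Total variation distance and KL divergence are $\TV$ and $\KL$. We use freely that $\TV$ is convex, is subadditive over product measures and does not increase under randomized maps.

\section{Submatrix Detection and Computable Pairs}
\label{sec:defs}

The setting is that of \cite{BBH19}. The size $k$ and the distributions $\mP,\mQ$ may depend on $n$.

\begin{definition}[Submatrix Detection]
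For $S\subseteq[n]$, let $\mM_S$ be the law of an $n\times n$ matrix with independent entries, distributed as $\mP$ on $S\times S$ and as $\mQ$ elsewhere. Let $\mM(n,k,\mP,\mQ)$ be the average of $\mM_S$ over all $k$-sets $S$. The problem $\pr{ssd}(n,k,\mP,\mQ)$ is to test $\mQ^{\otimes n\times n}$ against $\mM(n,k,\mP,\mQ)$.
\end{definition}

\begin{definition}[Computable Pair]
The pair $(\mP,\mQ)$ is computable if $\mP$ and $\mQ$ are mutually absolutely continuous, both KL divergences are finite, and there are $\mathrm{poly}(n)$ time oracles for sampling $\mQ$ and for evaluating $d\mP/d\mQ$.
\end{definition}

As in \cite{BBH19}, an algorithm is a sequence of randomized procedures, one for each input size. It may call these oracles, evaluate explicit expressions exactly and toss biased coins. We call a testing problem \emph{hard} if the Type I$+$II error of every polynomial time algorithm has $\liminf$ at least one.

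Define the log-likelihood ratio, its log-moment generating function and its Chernoff exponent by
$$L=\log\frac{d\mP}{d\mQ},\qquad \psi(\lambda)=\log\bE_\mP\big[e^{\lambda L}\big],\qquad E_\mP(\tau)=\sup_{\lambda\in\mathbb R}\{\lambda\tau-\psi(\lambda)\}.$$
Jensen's inequality gives $\psi(\lambda)\ge\lambda\KL(\mP\|\mQ)$. Hence the supremum may be restricted to $\lambda\ge0$ whenever $\tau\ge\KL(\mP\|\mQ)$. For $\lambda\ge0$, Markov's inequality gives
\begin{equation}\label{eq:chernoff}
\mP^{\otimes d}\big[L(x_1)+\dots+L(x_d)>t\big]\le\exp\big(d\psi(\lambda)-\lambda t\big).
\end{equation}

\section{Summary of Results}
\label{sec:results}

Let $\mG(n,q)$ be the Erd\H{o}s--R\'enyi graph, and let $\mG(n,k,q)$ be obtained from it by adding a clique on a uniformly random $k$-set. The problem $\pr{pc}(n,k,q)$ is to test the first against the second. For a constant density $q\in(0,1)$, the planted clique conjecture is the following.

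\begin{conjecture}[$\mathrm{PC}_q$]
The problem $\pr{pc}(n,k,q)$ is hard whenever $k=o(\sqrt n)$.
\end{conjecture}

\begin{theorem}[Main Computational Lower Bounds]\label{thm:main}
Let $(\mP,\mQ)$ be a computable pair and let $p\in(0,1)$ be a constant. Then $\pr{ssd}(n,k,\mP,\mQ)$ is hard in each of the following cases.
\begin{enumerate}
\item[(i)] $\mathrm{PC}_q$ holds for some constant $q$, $k=\Omega(\sqrt n)$, and there is $m>0$ with
$$\KL(\mP\|\mQ)\le m=o(n^2/k^4)\quad\text{and}\quad E_\mP(m)=\omega(m\log n).$$
\item[(ii)] $\mathrm{PC}_{p^2}$ holds, $k=o(\sqrt n)$, and
$$\KL(\mP\|\mQ)<\log p^{-1}\quad\text{and}\quad E_\mP(\log p^{-1})\ge\log k+\omega(1).$$
\end{enumerate}
\end{theorem}

This covers every $(k,\mP,\mQ)$ in Theorem 3.1 of \cite{BBH19}, whose second case requires the larger exponent $2\log n+\omega(1)$. Thus that theorem follows in full from the planted clique conjecture for $k=o(\sqrt n)$ at constant densities. The proof in \cite{BBH19} rounds $n$ and $k$ to powers of two, whereas we keep the given values.

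\subsection{The Form of the Hardness Assumption}
\label{sec:form}

The assumption printed in \cite{BBH19} is weaker than the one used in its proof, in two respects.
\begin{itemize}
\item Conjecture 3.1 there is restricted to $\limsup\log_nk<1/2$. The proofs of Theorems 7.1 and 7.2 there apply it to arbitrary $k=o(\sqrt n)$.
\item Case (ii) is printed with density $p$. But cloning raises the density from $q$ to $\sqrt q$ before the rejection kernel is applied (Theorem 6.1 there), so the threshold $\log p^{-1}$ requires $q=p^2$.
\end{itemize}
We use what the original proof uses, and we do not derive the theorem from the weaker printed assumption. The next proposition shows that the conclusion of case (ii), even under the conditions of \cite{BBH19}, already implies $\mathrm{PC}_{p^2}$.

\begin{proposition}[Necessity of the Assumption]\label{prop:nec}
Let $\mQ=\mathrm{Bern}(p)$, $\mP=\mathrm{Bern}(1-n^{-2})$ and $k=o(\sqrt n)$. For large $n$, this computable pair has $\KL(\mP\|\mQ)<\log p^{-1}$ and $E_\mP(\log p^{-1})=\infty$. If $\pr{ssd}(n,k,\mP,\mQ)$ is hard, then so is $\pr{pc}(n,k,p^2)$.
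\end{proposition}

\begin{proof}
For large $n$ we have $\max L=\log((1-n^{-2})/p)<\log p^{-1}$, which gives the first claim. Given a matrix $M$, join $i\neq j$ when $M_{ij}=M_{ji}=1$. This sends the null distribution to $\mG(n,p^2)$, and the planted distribution to within $k^2/n^2$ of $\mG(n,k,p^2)$ in total variation. So a test for the graph gives a test for the matrix with the same error up to $o(1)$.
\end{proof}

What separates Theorem \ref{thm:main} from the printed wording is therefore a claim about planted clique alone: that the restricted conjecture at density $p$ implies $\mathrm{PC}_{p^2}$. Many forms of the conjecture are known to be equivalent \cite{HS24}, but we know no proof of this implication. At the end of Section \ref{sec:barriers} we record what the restricted conjecture does give.

\section{Sorting Noise}
\label{sec:sort}

Let $\mu$ and $\nu$ be mutually absolutely continuous distributions with $f=d\nu/d\mu$, and let $q\in(0,1)$. The following procedure fills a set $\Omega$ of $T$ slots with samples from $\mu$, giving priority to a subset $A$.

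\algbox{
\textbf{Algorithm} $\pr{Sort-Noise}(A)$

\smallskip
\textit{Inputs}: A set $A\subseteq\Omega$, the density $q$ and the pair $(\nu,\mu)$
\begin{enumerate}
\item Draw $T$ independent samples from $\mu$. Independently mark each sample $y$ with probability $w(y)=\min\{1,qf(y)\}$.
\item List the samples in uniformly random order, subject to the marked ones coming first. List the slots in uniformly random order, subject to $A$ coming first.
\item Put the $j$th sample in the $j$th slot for every $j$, and output the resulting vector $X=(X_i)_{i\in\Omega}$.
\end{enumerate}
}

If $A$ is random except that it contains a small hidden set $I$, the procedure plants $\nu$ on $I$.

\begin{lemma}[Sorting]\label{lem:sort}
Fix $I\subseteq\Omega$ with $|I|=s$. Let $A$ be a random set which, given its size, is uniform among the subsets of $\Omega$ of that size containing $I$. Suppose that
\begin{equation}\label{eq:size}
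\bE\,(|A|-qT)_+\le s+\sqrt{qT}.
\end{equation}
Then $X=\pr{Sort-Noise}(A)$ satisfies
$$\TV\big(\mL(X),\ \nu^{\otimes I}\otimes\mu^{\otimes\Omega\setminus I}\big)\le s\cdot\nu[f>1/q]+\frac{4s}{\sqrt{qT}}.$$
\end{lemma}

Note that (\ref{eq:size}) holds for any set whose size is stochastically dominated by $s+\mathrm{Bin}(T,q)$, because this binomial has mean $qT$ and variance at most $qT$.

\begin{proof}
Condition on $|A|=a$, and let $Z$ be the set of slots that receive marked samples. Let $\bP_0$ be the law that $(X,Z)$ would have if each slot were filled from $\mu$ and marked independently, with no sorting. We compute the densities of the output and of the target with respect to $\bP_0$.

\emph{The output.} First run the procedure on a uniformly random $a$-set $A$, not required to contain $I$. The list of slots is then uniformly random. So the assignment of samples to slots is a uniform bijection, independent of the samples, their marks and their order. It follows that $(X,Z)\sim\bP_0$ and that, given $(X,Z)$, the list of slots is uniform subject to $Z$ coming first. The set $A$ consists of the first $a$ slots. It thus contains $Z$ if $|Z|\le a$, and is a uniform $a$-subset of $Z$ otherwise. On the event $I\subseteq Z$, this gives
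$$\bP[I\subseteq A\mid X,Z]=\binom as\Big/\binom{a\vee|Z|}{s}.$$
The experiment in the lemma is this one conditioned on $I\subseteq A$, an event of probability $\binom as/\binom Ts$. By Bayes' rule, the density $g$ of its pair $(X,Z)$ satisfies
\begin{equation}\label{eq:g}
g=\binom Ts\Big/\binom{a\vee|Z|}{s}\ \ge\ \Big(\frac{T}{a\vee|Z|}\Big)^s\qquad\text{whenever }I\subseteq Z.
\end{equation}

\emph{The target.} Define $\bP_1$ like $\bP_0$, except that the slots in $I$ are filled from $\nu$ and are always marked. Under $\bP_1$, the vector $X$ has the target law. The density of $\bP_1$ is
$$h=\mathbf 1_{\{I\subseteq Z\}}\prod_{i\in I}\frac{f(X_i)}{w(X_i)}=\mathbf 1_{\{I\subseteq Z\}}\prod_{i\in I}\big(f(X_i)\vee q^{-1}\big).$$

\emph{The comparison.} Outside an event of $\bP_1$-probability at most $s\cdot\nu[f>1/q]$, we have $h=q^{-s}$. In that case (\ref{eq:g}) and convexity give $g/h\ge x^{-s}\ge1-s(x-1)$, where $x=(a\vee|Z|)/(qT)$. The total variation distance between the two laws of $(X,Z)$ is therefore
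$$\bE_1(1-g/h)_+\le s\cdot\nu[f>1/q]+\frac{s}{qT}\Big((a-qT)_++\bE_1(|Z|-qT)_+\Big).$$
Under $\bP_1$, each slot outside $I$ is marked independently with probability $\bE_\mu w\le q$, so $Z$ also obeys (\ref{eq:size}). After averaging over $a$, the last term is at most $2y^2+2y$ with $y=s/\sqrt{qT}$. This is at most $4y$ if $y\le1$, and the lemma is trivial if $y>1$.
\end{proof}

\section{Average-Case Reduction to Submatrix Detection}
\label{sec:red}

Fix a density $q\in(0,1)$ and an integer block size $1\le\ell\le k$. Define integers $\kappa,r,N,N_0$ by
$$k=\kappa\ell+r\ \text{ with }\ 0\le r<\ell,\qquad N=\lfloor(n-r)/\ell\rfloor,\qquad N_0=\lfloor qN\rfloor.$$
Fix disjoint sets $R,B_1,\dots,B_N\subseteq[n]$ with $|R|=r$ and $|B_u|=\ell$. For $u\in[N]$ and $\{u,v\}\in\binom{[N]}2$, define the \emph{vertex cell} and the \emph{pair cell}
$$C_u=(B_u\times B_u)\cup(B_u\times R)\cup(R\times B_u),\qquad C_{uv}=(B_u\times B_v)\cup(B_v\times B_u).$$
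The cells are disjoint. Vertex cells have $\ell^2+2r\ell$ entries and pair cells have $2\ell^2$. To fill cells of size $d$, we fix an order on the entries of each and run $\pr{Sort-Noise}$ with $(\nu,\mu)=(\mP^{\otimes d},\mQ^{\otimes d})$. The quantity $\nu[f>1/q]$ is then
$$\delta(d)=\mP^{\otimes d}\big[L(x_1)+\dots+L(x_d)>\log q^{-1}\big].$$

\algbox{
\textbf{Algorithm} $\pr{Sort-To-Submatrix}(G)$

\smallskip
\textit{Inputs}: A graph $G$ on $N_0$ vertices, the parameters $n,k,\ell,q$ and a computable pair $(\mP,\mQ)$
\begin{enumerate}
\item Embed $G$ in $[N]$ by a uniformly random injection, with image $V$. Add each pair not contained in $V$ as an edge independently with probability $q$. Call the resulting edge set $F$.
\item Fill the vertex cells with $\pr{Sort-Noise}(V)$, where $\Omega=[N]$. Fill the pair cells with $\pr{Sort-Noise}(F)$, where $\Omega=\binom{[N]}2$. Fill all other entries independently from $\mQ$.
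\item Apply one uniformly random permutation of $[n]$ to both rows and columns, and output the matrix.
\end{enumerate}
}

\begin{theorem}[Reduction to Submatrix Detection]\label{thm:red}
Suppose that $\kappa\le N_0$. The algorithm $\pr{Sort-To-Submatrix}$ runs in $\mathrm{poly}(n)$ time and maps $\mG(N_0,q)$ exactly to $\mQ^{\otimes n\times n}$. It maps $\mG(N_0,\kappa,q)$ to a law whose total variation distance from $\mM(n,k,\mP,\mQ)$ is at most
$$\Delta=\kappa\,\delta(\ell^2+2r\ell)+\kappa^2\,\delta(2\ell^2)+\frac{8\kappa}{\sqrt{qN}}+r\sqrt{\KL(\mP\|\mQ)}.$$
\end{theorem}

\begin{proof}
The algorithm draws $n^2$ samples and evaluates the likelihood ratio at most once on each, so it runs in polynomial time.

Condition on the image $K\subseteq[N]$ of the planted clique, with $K=\emptyset$ under the null hypothesis. Then $V$ is a uniform $N_0$-set containing $K$. Whatever $V$ is, $F$ contains $\binom K2$ and contains each other pair independently with probability $q$. So $V$ and $F$ are independent, and hence so are the three groups of entries in Step 2. Lemma \ref{lem:sort} applies to $V$ with $I=K$, since $N_0\le qN$, and to $F$ with $I=\binom K2$. If $K=\emptyset$, both errors are zero, which proves the claim about $\mG(N_0,q)$.

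Now let $|K|=\kappa$. We may assume $\kappa^2\le N$, since otherwise $\Delta>1$. The set $S=R\cup\bigcup_{u\in K}B_u$ has exactly $k$ elements, and
$$S\times S=\bigcup_{u\in K}C_u\ \cup\bigcup_{\{u,v\}\in\binom K2}C_{uv}\ \cup\ (R\times R).$$
We compare the matrix in Step 2 with $\mM_S$, one group of entries at a time.
\begin{itemize}
\item On the vertex cells, the lemma with $s=\kappa$ and $T=N$ gives error at most $\kappa\,\delta(\ell^2+2r\ell)+4\kappa/\sqrt{qN}$.
\item On the pair cells, $s\le\kappa^2/2$ and $T\ge N^2/4$. The error is at most $\kappa^2\delta(2\ell^2)+4\kappa^2/(N\sqrt q)$, and the second term is at most $4\kappa/\sqrt{qN}$.
\item The other entries have the correct law except on $R\times R$. By Pinsker's inequality, the error there is $\TV(\mP^{\otimes r^2},\mQ^{\otimes r^2})\le r\sqrt{\KL(\mP\|\mQ)}$.
\end{itemize}
These errors sum to at most $\Delta$. Step 3 maps $\mM_S$ to $\mM(n,k,\mP,\mQ)$, and averaging over $K$ finishes the proof.
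\end{proof}

\section{Computational Barriers in Submatrix Detection}
\label{sec:barriers}

We now prove Theorem \ref{thm:main}. Suppose that a polynomial time test for $\pr{ssd}(n,k,\mP,\mQ)$ has error at most $1-c$ along an infinite sequence of $n$, for a constant $c>0$. All limits below are along this sequence. To contradict $\mathrm{PC}_q$, it is enough to choose $\ell$ so that
\begin{equation}\label{eq:goal}
N\ge\sqrt n,\qquad\kappa^2=o(N),\qquad\Delta=o(1).
\end{equation}
Indeed, by Theorem \ref{thm:red}, the reduction followed by the test then solves $\pr{pc}(N_0,\kappa,q)$ with error at most $1-c+o(1)$. It runs in time $\mathrm{poly}(n)=\mathrm{poly}(N_0)$, and $\kappa=o(\sqrt{N_0})$. To index these tests by graph size, pass to a subsequence on which $N_0$ strictly increases, and use clique size one and any test at the other sizes.

\subsection{The Case $k=o(\sqrt n)$}

Take $q=p^2$ and $\ell=1$, so that $\kappa=k$, $r=0$ and $N=n$. Put $\tau=\log p^{-1}$, so that $\log q^{-1}=2\tau$. Optimizing (\ref{eq:chernoff}) over $\lambda\ge0$ gives $\delta(1)\le e^{-E_\mP(\tau)}$ and $\delta(2)\le e^{-2E_\mP(\tau)}$. Hence
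$$\Delta\le ke^{-E_\mP(\tau)}+k^2e^{-2E_\mP(\tau)}+\frac{8k}{p\sqrt n}=o(1).$$
So (\ref{eq:goal}) holds, which proves case (ii).

\subsection{The Case $k=\Omega(\sqrt n)$}

By hypothesis there is $\lambda\ge0$ with $\lambda m-\psi(\lambda)=\omega(m\log n)$. Since $\psi(\lambda)\ge0$, for large $n$ this yields
\begin{equation}\label{eq:lambda}
\lambda=\omega(\log n)\qquad\text{and}\qquad\psi(\lambda)\le\lambda m.
\end{equation}
Passing to a subsequence, we may assume that one of the following two regimes holds throughout.

\paragraph{The regime $k\le n^{2/3}$.} Set
$$\epsilon=(k^4m/n^2)^{1/4}\vee n^{-1/10}=o(1),\qquad\ell=\Big\lceil\frac{k^2}{\epsilon n}\Big\rceil.$$
Since $k^2/n=\Omega(1)$, we have $\ell\sim k^2/(\epsilon n)\le n^{13/30}=o(\sqrt n)$. So $N\sim n/\ell$, and for large $n$ both $\ell\le k$ and $N\ge\sqrt n$. Moreover,
$$\frac{\kappa^2}{N}=O\Big(\frac{k^2}{\ell n}\Big)=O(\epsilon),\qquad\ell^2m\sim\frac{k^4m}{\epsilon^2n^2}\le\epsilon^2.$$
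As $r<\ell$ and $\KL(\mP\|\mQ)\le m$, the last two terms of $\Delta$ tend to zero. Both cell sizes satisfy $d\le3\ell^2$, so $dm=o(1)$. By (\ref{eq:chernoff}) and (\ref{eq:lambda}),
$$\delta(d)\le\big(qe^{dm}\big)^\lambda=n^{-\omega(1)}.$$
The first two terms of $\Delta$ therefore tend to zero as well, and (\ref{eq:goal}) holds.

\paragraph{The regime $k>n^{2/3}$.} Here the supposed test cannot exist, whatever its running time. By (\ref{eq:lambda}) and the convexity of $\psi$, we have $\psi(1)\le\psi(\lambda)/\lambda\le m$, that is, $\bE_\mQ[e^{2L}]\le e^m$. Let $J=|S\cap S'|$ for independent uniform $k$-subsets $S,S'$ of $[n]$. The sets $S\times S$ and $S'\times S'$ share $J^2$ entries, so expanding the squared likelihood ratio gives
$$1+\chi^2\big(\mM(n,k,\mP,\mQ)\,\|\,\mQ^{\otimes n\times n}\big)=\bE\Big[\big(\bE_\mQ[e^{2L}]\big)^{J^2}\Big]\le\bE\big[e^{mJ^2}\big].$$
Put $\theta=k^2/n$. Then $\theta\to\infty$, $m\theta^2\to0$ and $mk=o(n^2/k^3)=o(1)$. From $\bE\binom Jj\le\binom kj(k/n)^j\le\theta^j/j!$ we get $\bE[e^J]=\sum_j(e-1)^j\,\bE\binom Jj\le e^{(e-1)\theta}$. If $J>4\theta$ and $n$ is large, then $mJ^2\le mkJ\le J/2\le J-2\theta$. Therefore
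$$\bE\big[e^{mJ^2}\big]\le e^{16m\theta^2}+e^{(e-3)\theta}\longrightarrow1.$$
Since $\TV\le\sqrt{\chi^2}$, every test has error at least $1-o(1)$. This completes the proof of Theorem \ref{thm:main}. \qed

\medskip
Finally, suppose that the parameters have polynomial slack: for a constant $\gamma>0$, either $k^4m/n^2\le n^{-\gamma}$ in case (i) or $k\le n^{1/2-\gamma}$ in case (ii). The choices above then give $\kappa^2/N\le n^{-\Omega(1)}$. For such parameters the conjecture is needed only in its restricted form, with $\limsup\log_nk<1/2$.

\section{Further Questions}
\label{sec:open}

\begin{itemize}
\item \textbf{Changing the Density:} Does $\mathrm{PC}_p$ imply $\mathrm{PC}_{p^2}$? By Theorem \ref{thm:main} and Proposition \ref{prop:nec}, this is exactly what is needed to base case (ii) on $\mathrm{PC}_p$.
\item \textbf{Other Sources and Targets:} Beyond its main theorem, \cite{BBH19} reduces from planted dense subgraph and allows $(\mP,\mQ)$ to vary from entry to entry. We have not treated these extensions, and Lemma \ref{lem:sort} relies on the slots being interchangeable. Is there an equally short sorting argument for them?
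\end{itemize}

\end{document}
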